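\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sep}{\mathrm{sep}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Fair Cost Sharing for Renewable Energy Aggregation: The Optimal Price of Anarchy Equals the Number of Suppliers}
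\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renewable suppliers who bid as one aggregate need a rule for dividing the penalty for a shortfall and the bonus for a surplus. The rule should be budget balanced, ex-post individually rational and anonymous, and its contract game should have a pure Nash equilibrium for every distribution of supply. We determine the best efficiency guarantee compatible with these requirements. With $n$ suppliers, every such mechanism, continuous or not, has price of anarchy at least $n$ in expected imbalance loss. A proportional mechanism that nets opposite deviations at the forward price attains exactly $n$. Without anonymity the optimal value is $1$. For two suppliers we also find all continuous mechanisms that meet the requirements: they are the posted tariffs on the netted volume. None of them secures a fixed positive fraction of the gain from aggregation, even at its best equilibrium.
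\end{abstract}

\section{Introduction}
A wind or solar supplier sells energy before she knows her output, and she loses money when the output differs from her contract. In an aggregate, opposite errors cancel and the loss falls. The manager of the aggregate, however, seldom knows the joint distribution of supply. He collects one contract from each member, submits the sum, and divides the resulting penalty or bonus by a rule announced in advance. The rule determines which contracts are offered, and hence how much the aggregate earns. One would like a rule that is fair, never makes a member regret joining, always leads to an equilibrium, and makes that equilibrium nearly efficient. This paper determines how far these goals are compatible.

\subsection{Literature Review}
A manager who knows the distribution can choose the optimal contract and divide the proceeds \cite{Baeyens,HVY14}. The contract game, in which the suppliers choose, was introduced by Nayyar \emph{et al.} \cite{Nayyar}. Lin and Bitar \cite{Lin} studied proportional sharing of shortfall costs and its efficiency loss. Harirchi, Vincent and Yang \cite{HVY}, whose model we use, added a bonus for surplus. They proposed a proportional mechanism for that setting and left the efficiency of its equilibria open.

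The strongest published efficiency result that we know is due to Khazaei and Zhao \cite{KZ}. Their mechanism settles every deviation at the marginal imbalance price of the aggregate. If the supplies have a joint density, and each conditional mean $\E[w_i\mid \sum_jw_j=x]$ has slope at most one in $x$, then there is a unique pure equilibrium and it is efficient. If the slope condition fails, there are prices at which no pure equilibrium exists. This leaves open whether another mechanism could be efficient, or nearly so, for all distributions. Eriksen and Kazempour \cite{EK} recently compared six allocation rules, but with non-strategic bids.

The same game describes newsvendors who exchange leftover stock \cite{Rudi,Huang}. There, linear transfer prices can fail to coordinate two firms \cite{Hu}. These results concern particular families of rules. The idea of optimizing over \emph{all} rules that guarantee an equilibrium comes from work on sharing the cost of discrete resources \cite{CRV,GMW}, where existence forces a potential function. That approach does not apply here, since concavity already gives equilibria.

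\subsection{Contributions and Outline}
Our main result, Theorem~\ref{thm:main}, is that the optimal price of anarchy is exactly $n$, for every $n\geq2$ and all prices. The lower bound covers every measurable mechanism with the required properties. Theorem~\ref{thm:tariff} describes all continuous ways of settling two suppliers that guarantee an equilibrium. Theorem~\ref{thm:gain} deduces that almost the entire gain from aggregation can be lost in every equilibrium. We also show by example that the existence theorem of \cite{HVY} fails whenever the bonus is positive, so the bonus must be handled by a different mechanism.

Section~\ref{sec:model} gives the model and Section~\ref{sec:mech} the mechanisms. The theorems are stated in Section~\ref{sec:game} and proved in the appendices. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}
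\textbf{Notation}: Vectors are bold, $|\cdot|$ is the $\ell_1$ norm, $[x]^+=\max\{x,0\}$, and $\I$ is an indicator. The unit vectors of $\R^n$ are $\ee_i$. We put $\uu=(1/n,\dots,1/n)$ and $H=\{\z\in\R^n:\sum_iz_i=0\}$. Integrals over subsets of a hyperplane use its Lebesgue measure.

\subsection{Market Structure}
There are $n\geq2$ suppliers. A \emph{market} consists of capacities $c_{i,\max}\geq0$ and a probability distribution for the supply profile $\w$ on $\C=\prod_i[0,c_{i,\max}]$. Trade has two steps.
\begin{itemize}
\item \emph{Ex-ante:} Supplier $i$ chooses a contract $c_i\in[0,c_{i,\max}]$ and receives $pc_i$, where $p$ is the forward price.
\item \emph{Ex-post:} The supply is realized, and the deviations $d_i=c_i-w_i$ are settled.
\end{itemize}
We write $c$, $w$ and $d$ for the sums of the entries of $\cc$, $\w$ and $\dd$.

\subsection{System Cost Function}
The operator charges the aggregate
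\[
S(d)=q[d]^+-\lambda[-d]^+ .
\]
The prices are fixed and satisfy $\lambda<p<q$. Surplus earns a bonus when $\lambda>0$. Put
\begin{gather*}
a=\frac{q-p}{q-\lambda},\qquad b=\frac{p-\lambda}{q-\lambda},\\
L(x)=\frac{S(x)-px}{q-\lambda}=a[x]^++b[-x]^+ .
\end{gather*}
Then $a,b>0$ and $a+b=1$. The expected payoff of the aggregate is
\[
p\,\E[w]-(q-\lambda)\Lambda(\cc),\qquad \Lambda(\cc)=\E[L(d)].
\]
The first term is the revenue under a perfect forecast, and no decision affects it. We call $\Lambda$ the \emph{imbalance loss}. Its least value in the aggregate, and its least value when the suppliers trade separately, are
\[
\Lambda^{\opt}=\min_{\cc\in\C}\Lambda(\cc),\qquad
\Lambda^{\sep}=\sum_i\min_{c_i}\E[L(d_i)].
\]
The \emph{gain from aggregation} is $\Lambda^{\sep}-\Lambda^{\opt}\geq0$.

\section{Cost Sharing Mechanisms}\label{sec:mech}
\begin{definition}\label{def:adm}
A \emph{mechanism} is a Borel map $\phi:\R^n\to\R^n$ that charges $\phi_i(\dd)$ to supplier $i$. It may depend on $n$ and on the prices, but not on the market. It is \emph{admissible} if it has the following properties.
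\begin{enumerate}
\item Budget balance: $\sum_i\phi_i(\dd)=S(d)$.
\item Ex-post individual rationality: $\phi_i(\dd)\leq S(d_i)$.
\item No exploitation: $\phi_i(\dd)=0$ if $d_i=0$.
\item Anonymity: permuting the deviations permutes the charges in the same way.
\end{enumerate}
\end{definition}

\begin{remark}
This list strengthens that of \cite{HVY} in two places. Individual rationality is required there only if $S(d_i)\geq0$, whereas we also protect a supplier who would earn a bonus alone. Fairness there means equal charges for equal deviations, which anonymity implies. The mechanisms proposed in \cite{HVY} and \cite{KZ} are anonymous.
\end{remark}

We work with the \emph{loss shares}
\[
\psi_i(\dd)=\frac{\phi_i(\dd)-pd_i}{q-\lambda}.
\]
Properties 1 and 2 give $\sum_i\psi_i(\dd)=L(d)$ and
\begin{equation}\label{eq:sandwich}
L(d)-\sum_{j\neq i}L(d_j)\leq\psi_i(\dd)\leq L(d_i).
\end{equation}
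Hence $|\psi_i(\dd)|\leq|\dd|$. Also, $\psi_i(\dd)=L(d_i)$ if no two deviations have opposite signs.

\begin{remark}[Reflection]\label{rem:refl}
Replace $c_i$ by $c_{i,\max}-c_i$, $w_i$ by $c_{i,\max}-w_i$, and $\psi(\dd)$ by $\psi(-\dd)$, and exchange $a$ and $b$. This exchanges shortfall and surplus. It preserves admissibility and all losses.
\end{remark}

\subsection{Choice of Mechanism}
\subsubsection{Candidate 1}
The incremental method of cost sharing (see \cite{Moulin}) charges the suppliers in a fixed order:
\[
\phi^{\circ}_i(\dd)=S(d_1+\dots+d_i)-S(d_1+\dots+d_{i-1}).
\]
The charges telescope and $S$ is subadditive, so properties 1--3 hold. Anonymity fails.

\subsubsection{Candidate 2}
Let $P=\sum_j[d_j]^+$ and $N=\sum_j[-d_j]^+$. With $0/0=0$, define $\phi^*$ by its loss shares
\begin{equation}\label{eq:star}
\psi^*_i(\dd)=a[d]^+\frac{[d_i]^+}{P}+b[-d]^+\frac{[-d_i]^+}{N}.
\end{equation}
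Opposite deviations are netted at the forward price $p$, and the remainder is divided proportionally. Formula \eqref{eq:star} is the second mechanism of \cite{HVY}, applied to $L$ instead of $S$. The convexity below is essentially the no-bonus part of their analysis.

\begin{proposition}\label{prop:star}
For either sign of $\lambda$, the mechanism $\phi^*$ is admissible and continuous. Each $\psi_i^*$ is convex in $d_i$, is minimal at $d_i=0$, and has slopes in $[-b,a]$.
\end{proposition}
\begin{proof}
Properties 1, 3 and 4 are immediate. Since $[d]^+\leq P$ and $[-d]^+\leq N$, we have $0\leq\psi_i^*\leq L(d_i)$, which gives property 2. The two terms of \eqref{eq:star} are at most $P$ and $N$, so they remain continuous where their denominators vanish.

For $d_i=x>0$ and $P'=\sum_{j\neq i}[d_j]^+$,
\[
\psi_i^*=a\Big[x-\frac{Nx}{x+P'}\Big]^+ .
\]
This is convex in $x$, and the case $x<0$ is symmetric. A continuous nonnegative function that vanishes at $0$ and is convex on both half-lines is convex. A convex function bounded above by $L$ has slopes in $[-b,a]$.
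\end{proof}

\section{Contract Game and Efficiency of Nash Equilibria}\label{sec:game}
\subsection{Contract Game Formulation}
A mechanism and a market define a game.
\begin{itemize}
\item \emph{Players}: the suppliers $1,\dots,n$.
\item \emph{Strategies}: the contracts $c_i\in[0,c_{i,\max}]$.
\item \emph{Payoffs}: $\pi_i=pc_i-\E[\phi_i(\dd)]$.
\end{itemize}
Since $\pi_i=p\,\E[w_i]-(q-\lambda)\E[\psi_i(\dd)]$, each supplier minimizes her expected loss share. By an \emph{equilibrium} we mean a pure strategy Nash equilibrium.

\begin{definition}
A mechanism is \emph{stable} if every market has an equilibrium. Its \emph{price of anarchy} \cite{KP}, $\PoA(\phi)$, is the least $K\geq1$ such that $\Lambda(\cc)\leq K\Lambda^{\opt}$ at every equilibrium $\cc$ of every market. It is $\infty$ if there is no such $K$.
\end{definition}

\subsection{The Optimal Price of Anarchy}
Without anonymity, stability and efficiency are compatible.

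\begin{proposition}\label{prop:order}
The mechanism $\phi^\circ$ is stable, and $\PoA(\phi^\circ)=1$.
\end{proposition}
\begin{proof}
Let $C_i=c_1+\dots+c_i$ and $\ell_i(x)=\E[L(x-w_1-\dots-w_i)]$. Supplier $i$ minimizes $\ell_i(C_i)$, which does not involve later suppliers. Best responses taken in order therefore form an equilibrium.

Now take any equilibrium. Suppose that $C_{i-1}$ minimizes $\ell_{i-1}$ on $\R$, as it does for $i=1$. Since $0\leq w_i\leq c_{i,\max}$ and $L$ is convex, $\ell_i$ has left derivative at most $0$ at $C_{i-1}$, and right derivative at least $0$ at $C_{i-1}+c_{i,\max}$. So supplier $i$ can reach a global minimizer of $\ell_i$, and $C_i$ is one. The case $i=n$ gives $\Lambda(\cc)=\Lambda^{\opt}$.
\end{proof}

The order may be drawn by a public lottery before bidding, which treats the suppliers equally in expectation. Our main result gives the exact cost of treating them equally in each settlement.

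\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\lambda<p<q$.
\begin{enumerate}
\item The mechanism $\phi^*$ is stable, and $\PoA(\phi^*)=n$.
\item Every stable admissible mechanism has $\PoA(\phi)\geq n$. So does every continuous admissible mechanism, stable or not.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The factor $n$ has the same origin as free riding in teams \cite{Holmstrom}. The marginal loss of the aggregate jumps by $1$ when $d$ crosses zero. If large individual deviations nearly cancel, continuous anonymous shares pass on only $1/n$ of this jump to each supplier on average. If all deviations are zero, each supplier faces the whole jump.

A proof for all mechanisms must overcome two obstacles. Discontinuous shares, such as those of \cite{KZ}, escape this reasoning. We show that stability and a finite price of anarchy force enough continuity. Payoffs also need not be concave, so marginal conditions do not give an equilibrium. We spread the uncertainty over many scales, so that any one change of contract interacts with only a small part of it. Property 3 is not used.
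\end{remark}

\subsection{Which Mechanisms Guarantee an Equilibrium}
\begin{definition}
An admissible mechanism \emph{settles pairs by a posted tariff} if there is a function $T$ on $[0,\infty)$, with $T(0)=0$ and all difference quotients in $[\lambda,q]$, such that
\[
\phi_1(\dd)=T(m)+q(x-m),\quad \phi_2(\dd)=-T(m)-\lambda(y-m)
\]
whenever $\dd=(x,-y,0,\dots,0)$ with $x,y\geq0$ and $m=\min\{x,y\}$.
\end{definition}

\begin{theorem}\label{thm:tariff}
Every continuous stable admissible mechanism settles pairs by a posted tariff. For $n=2$, conversely, every posted tariff defines a stable mechanism.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tariff}.
\end{proof}

Thus the payment for energy netted between two suppliers cannot respond at all to the size or direction of the remaining imbalance. This resembles the posted-price theorem for bilateral trade \cite{HR}, although the hypothesis there is incentive compatibility and here it is only the existence of an equilibrium.

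The next theorem shows that inefficiency persists if one selects the best equilibrium and measures gains instead of losses.

\begin{theorem}\label{thm:gain}
Let $\phi$ be continuous, stable and admissible, and let $0<\epsilon<1$. There is a market with $\Lambda^{\sep}>\Lambda^{\opt}$ in which every equilibrium $\cc$ satisfies
\[
\Lambda^{\sep}-\Lambda(\cc)\leq\epsilon\,(\Lambda^{\sep}-\Lambda^{\opt}).
\]
It has three supply states and only two suppliers of positive capacity.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
The first example shows why the internal price in \cite{HVY} must be changed. The second is a worst case for $\phi^*$.

\begin{example}
Take two suppliers of capacity $1$ under the second mechanism of \cite{HVY}. If their deviations have the same sign, each pays $S(d_i)$. Otherwise the supplier whose deviation has the sign of $d$ pays $S(d)$, and the other pays nothing. This is netting at price $0$, which lies outside $[\lambda,q]$ when there is a bonus.

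Use the prices $p=0.5$, $q=1.5$, $\lambda=0.4$ of that paper. Let $\w$ be $(0,0)$, $(1,0)$ or $(1,1)$ with probabilities $1/4$, $1/2$ and $1/4$. The payoffs are continuous, with slopes
\[
\begin{array}{c|cc}
 & c_1+c_2<1 & c_1+c_2>1\\ \hline
\partial\pi_1/\partial c_1 & -0.175 & 0.025\\
\partial\pi_2/\partial c_2 & 0.025 & -0.725
\end{array}
\]
The only best response of supplier 2 is $c_2=1-c_1$. At that profile, $c_1$ is the unique worst contract for supplier 1. So there is no equilibrium.

For any $0<\lambda<p<q$, the same signs arise if $\w=(0,0)$ with a probability in $(b,p/q)$ and $\w=(1,0)$ otherwise. Theorem 1 of \cite{HVY} therefore fails for every positive bonus. Its proof treats a maximum of quasi-concave functions as quasi-concave.
\end{example}

\begin{example}\label{ex:tight}
Let all capacities be $1$. Let $\w=\ee_j$ with probability $\kappa$ for each $j$, and $\w=\0$ otherwise, where $0<\kappa<a/(na+b)$. Under $\phi^*$, each expected loss share has slope at least $a(1-n\kappa)-b\kappa>0$ in the supplier's own contract. The only equilibrium is $\cc=\0$, with loss $n\kappa b$. A total contract of $1$ has loss $a(1-n\kappa)$. The ratio tends to $n$ as $\kappa\uparrow a/(na+b)$.
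\end{example}

\section{Conclusion}\label{sec:concl}
Among admissible mechanisms that always have an equilibrium, proportional sharing with netting at the forward price has the best possible price of anarchy, namely $n$. A designer who needs a better guarantee must relax a requirement. Restricting the distributions, as in \cite{KZ}, is one way. Ordering the suppliers is another, and it gives full efficiency in every market.

Our lower bounds concern charges computed from deviations, and they use dependent supplies. The optimal guarantee remains open for independent supplies, for charges that use contracts and outputs separately, and for the weaker fairness axiom of \cite{HVY}. A complete description of the stable mechanisms for $n\geq3$ is also open.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Game theoretic results}
We use two standard existence results.

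\begin{lemma}\label{lem:exist}
A game with finitely many players, compact intervals as strategy sets, and continuous payoffs has a pure equilibrium in either of the following cases.
\begin{enumerate}
\item Each payoff is concave in the player's own strategy (Debreu, Glicksberg, Fan; see \cite{FT}).
\item There are two players, and both payoffs have increasing differences in the two strategies \cite{Topkis}.
\end{enumerate}
\end{lemma}

\subsection{Continuity forced by stability}
\begin{lemma}\label{lem:cont}
Let $\phi$ be admissible and stable, with $\PoA(\phi)=K<\infty$. There is a nonempty bounded convex set $U$, open in $H$ and with $\0$ in its closure, such that
\[
x\mapsto\int_U\psi_i(x\uu+\z)\theta(\z)\rd\z
\]
is continuous at $x=0$ for every $i$ and every $\theta\in L^1(U)$.
\end{lemma}

\begin{proof}
We build markets in which a jump of any of these averages would give some supplier a profitable change of contract.

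\emph{Step 1: test densities.}
Let $\Sigma=\{\y:y_i>0,\ \sum_iy_i=1\}$ and $V=\{\vv:\sum_iv_i=1,\ |\vv|\leq3\}$. Choose smooth probability densities $\theta_0,\theta_1,\dots$ with compact supports in $\Sigma$, such that those with $k\geq1$ span a dense subspace of $L^1(\Sigma)$. For $|x|\leq1$ and $\vv\in V$, put
\[
F_{ik}(x,\vv)=\int_H\psi_i(x\uu+\z)\,\theta_k(\vv-\z)\rd\z .
\]
Since $|\psi_i(\dd)|\leq|\dd|$, we have $|F_{ik}|\leq5$. Since $\theta_k$ is smooth, $F_{ik}$ is Lipschitz in $\vv$, with a constant $B_k$ independent of $x$ and $i$. Hence
\[
\omega_{ik}(\vv)=\limsup_{\tau\to0}|F_{ik}(\tau,\vv)-F_{ik}(0,\vv)|
\]
is continuous on $V$. Fix weights $\kappa_k>0$ with sum $1$ such that $\bar B=\sum_k\kappa_kB_k<\infty$ and
\begin{equation}\label{eq:kappa}
4K(1-\kappa_0)<\kappa_0\min\{a,b\}.
\end{equation}

\emph{Step 2: generic supply levels.}
Fix $0<s\leq1/4$ and a countable dense set $V'\subset V$. For each $i$, each $k\geq1$ and each $\vv'\in V'$, choose a sequence $\tau_m\to0$ with $|\tau_m|<s/2$ along which $|F_{ik}(\tau_m,\vv')-F_{ik}(0,\vv')|\to\omega_{ik}(\vv')$.

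Let $x_0=0$, and draw $x_1,x_2,\dots$ independently and uniformly from $[s,2s]$. For a fixed triple $(i,k,\vv')$, put
\[
R_m=\sum_{j\neq k}\kappa_j\big|F_{ij}(x_k-x_j+\tau_m,\vv')-F_{ij}(x_k-x_j,\vv')\big|.
\]
Each $x_k-x_j$ has a bounded density. Continuity of translation in $L^1$ and dominated convergence give $\E[R_m]\to0$. By Fatou's lemma, $\liminf_mR_m=0$ almost surely. There are countably many triples, so we can fix levels $x_k$ for which this holds for all of them.

\emph{Step 3: a market and its equilibrium.}
Let all capacities be $3$. With probability $\kappa_k$, let $\w=\y+x_k\uu$, where $\y$ has density $\theta_k$. Take an equilibrium, and write it as $\cc=\vv+\xi\uu$ with $\sum_iv_i=1$. A total contract of $1$ has loss at most $2s(1-\kappa_0)$, while $\Lambda(\cc)\geq\kappa_0L(\xi)$. By \eqref{eq:kappa}, $|\xi|<s/2$. Every supplier can therefore raise her contract by any $t\in[0,3s]$.

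If supplier $i$ does so, her expected loss share is
\[
\sum_j\kappa_jF_{ij}\big(\xi+t-x_j,\ \vv+t(\ee_i-\uu)\big).
\]
This differs by at most $2\bar Bt$ from
\[
h_i(t)=\sum_j\kappa_jF_{ij}(\xi+t-x_j,\vv).
\]
The equilibrium condition gives $h_i(t)-h_i(0)\geq-6\bar Bs$ for every $i$. By budget balance, $\sum_ih_i(t)=\sum_j\kappa_jL(\xi+t-x_j)$, which is $1$-Lipschitz. Thus also $h_i(t)-h_i(0)\leq3s+6(n-1)\bar Bs$. So any two values of $h_i$ on $[0,3s]$ differ by at most $B's$, where $B'=3+6n\bar B$.

\emph{Step 4: isolating one level.}
Fix $(i,k,\vv')$. Compare $h_i$ at $x_k-\xi$ and at $x_k-\xi+\tau_m$, both of which lie in $[0,3s]$. Replacing $\vv$ by $\vv'$ and separating the term $j=k$ gives
\begin{multline*}
\kappa_k|F_{ik}(\tau_m,\vv')-F_{ik}(0,\vv')|\\
\leq B's+2\bar B|\vv-\vv'|+R_m .
\end{multline*}
Take the lower limit in $m$, and then let $\vv'\to\vv$. We get $\kappa_k\omega_{ik}(\vv)\leq B's$ for all $i$ and all $k\geq1$.

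Finally let $s\to0$. The weights and $B'$ do not depend on $s$. Along a subsequence $\vv$ converges to a point $\vv^*$, which lies in the closure of $\Sigma$ because $\cc\geq\0$ and $\xi\to0$. Then $\omega_{ik}(\vv^*)=0$ for all $i$ and all $k\geq1$. Take $U=\vv^*-\Sigma$. The claim holds for the functions $\theta_k(\vv^*-\cdot)$. It extends to $L^1(U)$ because their span is dense and $\psi_i$ is locally bounded.
\end{proof}

\subsection{Main proof}
\noindent\textbf{1. The upper bound.}

Stability of $\phi^*$ follows from Proposition~\ref{prop:star} and Lemma~\ref{lem:exist}. Let $\cc$ be an equilibrium, and let $m_i(\dd)\in[-b,a]$ be the left derivative of $\psi_i^*$ in $d_i$. If $c_i>0$, optimality and dominated convergence give $\E[m_i]\leq0$. If $c_i=0$, then $d_i\leq0$ and so $m_i\leq0$. Hence $\E[\sum_im_i]\leq0$.

Suppose $d>0$, so that $N<P$. Then $m_i=0$ if $d_i\leq0$, while for $d_i>0$
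\[
m_i=a\Big(1-\frac{N(P-d_i)}{P^2}\Big)\geq a\,\frac{d_i}{P}.
\]
So $\sum_im_i\geq a$ when $d>0$. In all cases $\sum_im_i\geq-nb$. It follows that
\begin{equation}\label{eq:odds}
a\,\PP(d>0)\leq nb\,\PP(d\leq0).
\end{equation}
For $s\geq0$ and all real $x$,
\[
L(x)-nL(x-s)\leq s\big(a\,\I_{(x>0)}-nb\,\I_{(x\leq0)}\big).
\]
For $x>0$ this follows from $L(x)\leq L(x-s)+as$. For $x\leq0$ it follows from $L(x-s)=L(x)+bs$. Put $x=d$, take expectations and use \eqref{eq:odds}. This gives $\Lambda(\cc)\leq n\Lambda(\cc')$ for every $\cc'$ with $c'\leq c$. Remark~\ref{rem:refl} gives the same bound for $c'\geq c$. Thus $\PoA(\phi^*)\leq n$, and Example~\ref{ex:tight} shows equality.

\medskip
\noindent\textbf{2. The lower bound.}

If $\phi$ is stable, we may assume $\PoA(\phi)<\infty$ and take $U$ from Lemma~\ref{lem:cont}. If $\phi$ is continuous, the open unit ball of $H$ has the same properties, and we take it as $U$.

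\emph{Step 1: averaging over deviations that cancel.}
Choose a smooth probability density with compact support in $U\cap\{|\z|<1\}$. Let $\chi$ be its average over all permutations of the coordinates, and let $\Z\in H$ have density $\chi$. For $0<M\leq1$ and $\z\in H$, define
\begin{align*}
\Psi_i^M(x,\z)&=\E[\psi_i(x\uu+\z+M\Z)]\\
&=\int_H\psi_i(x\uu+M\y)\,\chi(\y-\z/M)\rd\y .
\end{align*}
For $|x|,|\z|\leq2M$, we have $|\psi_i|\leq5M$ on the support of the integrand. So the first and second derivatives in $\z$ are $O(1)$ and $O(1/M)$, with constants that depend only on $\chi$.

Anonymity and budget balance give $\Psi_i^M(x,\0)=L(x)/n$. The differential at $\z=\0$ is a linear form on $H$ that is invariant under the permutations fixing $i$. It therefore equals $\rho_M(x)z_i$ for some number $\rho_M(x)$, which by anonymity does not depend on $i$. Hence there is $B\geq1$, independent of $M$, such that for $|x|,|\z|\leq2M$
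\begin{equation}\label{eq:taylor}
\begin{gathered}
\Big|\Psi_i^M(x,\z)-\frac{L(x)}{n}-\rho_M(x)z_i\Big|\leq\frac{B|\z|^2}{M},\\
|\rho_M(x)|\leq B .
\end{gathered}
\end{equation}

Since $U$ is open and convex with $\0$ in its closure, $MU\subset U$. Thus $\rho_M(x)$ is a finite sum of integrals of $\psi_1(x\uu+\cdot)$ against smooth functions supported in permuted copies of $U$. By anonymity and the choice of $U$, the function $\rho_M$ is continuous at $0$.

Reflection, with $-\Z$ in place of $\Z$, turns $\rho_M(x)$ into $-\rho_M(-x)$. We may therefore assume that $\rho_M(0)\leq0$ for arbitrarily small $M$.

\emph{Step 2: separated scales.}
Fix $\epsilon>0$ with $12B\epsilon\leq a/n$, and an integer $k\geq1/\epsilon$. Choose positive numbers $M_1\leq1,\ \delta_1,\dots,M_k,\ \delta_k$ in this order, so that
\begin{gather*}
\rho_{M_j}(0)\leq0,\qquad\delta_j\leq\epsilon M_j,\qquad M_{j+1}\leq\epsilon\delta_j,\\
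|\rho_{M_j}(x)-\rho_{M_j}(0)|\leq\epsilon\quad\text{for }|x|\leq2\delta_j .
\end{gather*}
The intervals $W_j=(\delta_j,M_j/\epsilon)$ are disjoint. Put $s=\delta_k$.

Let $r_j=a/n+(1-1/n)\rho_{M_j}(0)$. Since $r_j\leq a/n<a$, there is $\gamma_j\in(0,1]$ with
\begin{equation}\label{eq:gamma}
\gamma_jr_j+(1-\gamma_j)a=a/n .
\end{equation}
Let the random vector $\dd^j$ equal $s\uu+M_j\Z$ with probability $\gamma_j$, and $s\uu$ otherwise. Its entries sum to $s$, and $|\dd^j|\leq2M_j$.

\emph{Step 3: the effect of changing a contract.}
Define
\[
A_j(t)=\E\big[\psi_i(\dd^j+t\ee_i)-\psi_i(\dd^j)\big]-at/n .
\]
We claim that
\begin{equation}\label{eq:window}
A_j(t)\geq
\begin{cases}
-6B|t| & \text{for all }t,\\
-6B\epsilon|t| & \text{if }|t|\notin W_j .
\end{cases}
\end{equation}
By \eqref{eq:sandwich}, for all $\dd$ and $t$,
\begin{equation}\label{eq:dev}
\psi_i(\dd+t\ee_i)-\psi_i(\dd)\geq L(d+t)-\sum_lL(d_l).
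\end{equation}

First let $|t|\leq M_j$. At $\dd=s\uu$, the right side of \eqref{eq:dev} is $L(s+t)-L(s)\geq at$. At $\dd=s\uu+M_j\Z$, apply \eqref{eq:taylor} with $x=s+t$ and $\z=t(\ee_i-\uu)$. The expected increment is at least
\[
\frac{at}{n}+\Big(1-\frac1n\Big)\rho_{M_j}(s+t)\,t-\frac{4Bt^2}{M_j}.
\]
Combining the two cases with \eqref{eq:gamma} gives
\[
A_j(t)\geq-\Big(|\rho_{M_j}(s+t)-\rho_{M_j}(0)|+\frac{4B|t|}{M_j}\Big)|t| .
\]
The bracket is at most $6B$. If $|t|\leq\delta_j$, it is at most $(1+4B)\epsilon\leq6B\epsilon$.

Now let $|t|\geq M_j$. By \eqref{eq:dev}, the increment is at least $L(t)-3M_j$. Since $L(t)\geq at/n$, we get $A_j(t)\geq-3M_j$. This is at least $-3|t|$, and it is at least $-3\epsilon|t|$ if $|t|\geq M_j/\epsilon$. This proves \eqref{eq:window}.

Each $|t|$ lies in at most one $W_j$, and $k\geq1/\epsilon$. Therefore
\begin{equation}\label{eq:avg}
\frac1k\sum_{j=1}^kA_j(t)\geq-12B\epsilon|t|\qquad\text{for all }t\in\R .
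\end{equation}

\emph{Step 4: an inefficient equilibrium.}
Put $\beta=(a/n+12B\epsilon)/b$. Let $\dd=\0$ with probability $\beta/(1+\beta)$. Otherwise let $\dd=\dd^j$, with $j$ uniform in $\{1,\dots,k\}$. Take all capacities equal to $4$, $\cc=(2,\dots,2)$ and $\w=\cc-\dd$. This defines a market, since $|\dd|\leq2$.

Suppose that one supplier changes her contract by $t$. By \eqref{eq:dev} at $\dd=\0$ and by \eqref{eq:avg}, her expected loss share increases by at least
\[
\frac{\beta L(t)+at/n-12B\epsilon|t|}{1+\beta}.
\]
This is zero for $t<0$ by the choice of $\beta$. It is nonnegative for $t\geq0$ by the choice of $\epsilon$. So $\cc$ is an equilibrium. The losses are
\[
\Lambda(\cc)=\frac{as}{1+\beta},\qquad\Lambda(\cc-s\uu)=\frac{\beta bs}{1+\beta}.
\]
Hence $\PoA(\phi)\geq a/(a/n+12B\epsilon)$. Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:tariff}}\label{app:tariff}
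Give suppliers $3,\dots,n$ zero capacity. By no exploitation they pay nothing, so we may assume $n=2$. For $x,y\geq0$, let
\[
f(x,y)=ax-\psi_1(x,-y)
\]
be the saving of the supplier with the shortfall, relative to $L(x)$. The other supplier saves $\min\{x,y\}-f(x,y)$, so $0\leq f\leq\min\{x,y\}$. By anonymity, $f$ determines the mechanism. A posted tariff is the case
\begin{equation}\label{eq:G}
f(x,y)=G(\min\{x,y\}),\quad G(0)=0,\quad0\leq G'\leq1,
\end{equation}
with $G$ Lipschitz and $T(m)=qm-(q-\lambda)G(m)$.

\subsection{Local consequences of stability}
In this subsection $\phi$ is continuous, stable and admissible. Let $\K$ be the convex cone of pairs $g=(g_1,g_2)$ of the form
\[
g_i(\cc)=\int\psi_i(\cc-\w)\,\mu(\mathrm{d}\w),
\]
where $\mu$ is a finite measure with compact support in $\R^2$. We regard $g$ as a game in which player $i$ minimizes $g_i$. Translating contracts and supplies together and normalizing $\mu$ shows that $g$ has an equilibrium on $[-R,R]^2$ whenever this square contains the support of $\mu$. If $\mu$ has a smooth density, then $g$ is smooth.

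\begin{lemma}\label{lem:box}
There is $h_0>0$ such that every smooth $g\in\K$ has an equilibrium on $Q=[-h,h]^2$ for all $0<h\leq h_0$.
\end{lemma}
\begin{proof}
Take any $g\in\K$, with $\mu$ supported in $[-R,R]^2$ and $R>h$. Let $\nu$ spread mass $b$ uniformly on $[-R,-h]^2$ and mass $a$ uniformly on $[h,R]^2$. The function $\int L(c_i-w_i)\rd\nu$ has a constant value $\ell$ for $|c_i|\leq h$. The function $\int L(c-w)\rd\nu$ equals $2\ell$ for $|c|\leq2h$ and is larger elsewhere. Put $\Gamma_i(\cc)=\int\psi_i(\cc-\w)\rd\nu-\ell$. Then:
\begin{itemize}
\item $\Gamma_1+\Gamma_2\geq0$, with equality only if $|c|\leq2h$;
\item if $|c_i|\leq h$, then $-\Gamma_i(\cc)\geq0$ is the expected saving of supplier $i$ under $\nu$.
\end{itemize}
Let $\cc^m$ be an equilibrium of $g+m\Gamma$ on $[-R,R]^2$. For $\cc'\in Q$, adding the two equilibrium inequalities gives
\begin{multline*}
\sum_i\big[g_i(\cc^m)-g_i(c_i',c^m_{-i})\big]\\
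+m\sum_i\Gamma_i(\cc^m)+m\sum_i\big[-\Gamma_i(c_i',c^m_{-i})\big]\leq0 .
\end{multline*}
The first sum is bounded and the other two are nonnegative. A limit point $\cc$ as $m\to\infty$ therefore has $|c|\leq2h$. For all $\cc'\in Q$ it also satisfies $\Gamma_i(c_i',c_{-i})=0$ and
\begin{equation}\label{eq:NI}
\sum_i\big[g_i(\cc)-g_i(c_i',c_{-i})\big]\leq0 .
\end{equation}
If $\cc\in Q$, then \eqref{eq:NI} says that $\cc$ is an equilibrium on $Q$.

If $c_2<-h$, take $c_1'=-h$. The lower square of $\nu$ then produces every small shortfall of supplier 1 together with every small surplus of supplier 2. The expected saving of supplier 1 is zero, so by continuity $f=0$ near the origin. If $c_2>h$, then $c_1'=h$ and the upper square show that $f=\min\{x,y\}$ near the origin. The same holds with the suppliers exchanged. So the lemma is proved unless $f$ has one of these two forms near the origin.

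By reflection, it remains to treat the case $f=\min\{x,y\}$ on some square $[0,\delta]^2$. Take $h\leq\delta/8$. The preceding paragraph gives $c_1,c_2\geq-h$, so $\cc\in[-h,3h]^2$. On this square, unit masses at $\w=(h,-5h)$ and $\w=(-5h,h)$ give player $i$ the loss
\[
L(c_i-h)+ac_i=[c_i-h]^++(a-b)c_i+bh,
\]
up to terms that do not involve $c_i$. Masses at distant points $(-r,-r)$ and $(r,r)$ give both players the slopes $a$ and $-b$ respectively, so they can cancel the linear term. We obtain $g^0\in\K$ with $g_i^0=[c_i-h]^+$ on the square, up to terms that do not involve $c_i$.

Apply the first part of the proof to $g+Dg^0$, where $D$ exceeds the Lipschitz constant of the smooth game $g$ on $[-h,3h]^2$. Taking $c_i'=\min\{c_i,h\}$ in \eqref{eq:NI} forces $\cc\in Q$. On $Q$, the term $Dg^0$ does not affect best responses.
\end{proof}

\begin{lemma}\label{lem:tilt}
For every $(k_1,k_2)\in\R^2$, there is a sequence of smooth games in $\K$ along which $\partial_ig_i\to k_i$ uniformly on compact sets, for $i=1,2$.
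\end{lemma}
\begin{proof}
The attainable pairs form a convex cone that is invariant under exchanging the players. Distant supplies on the diagonal show that it contains $(a,a)$ and $(-b,-b)$. It suffices to find one pair with $k_1\neq k_2$.

Let $\theta(\dd)=\alpha(d_1-d_2)\beta(d_1+d_2)$, where $\alpha,\beta\geq0$ are smooth with compact supports, $\alpha\neq0$ is supported in $[1,2]$, and $\beta=1$ on $[-2,2]$. Let $-\w$ have density $\theta_r(\dd)=r^{-2}\theta(\dd/r)$. Since $|\psi_i(\dd)|\leq|\dd|$, the first derivatives of the resulting game are $O(1)$ and its second derivatives are $O(1/r)$, uniformly on compact sets as $r\to\infty$. A subsequence therefore yields an attainable pair.

By budget balance, in the sense of distributions,
\[
\partial_1\psi_1-\partial_2\psi_2=(\partial_1+\partial_2)\psi_1-L'(d).
\]
On the support of $(\partial_1+\partial_2)\theta_r$ we have $|d_1+d_2|\geq|d_1-d_2|$, and hence $\psi_1=L(d_1)$. So
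\[
\partial_1g_1(\0)-\partial_2g_2(\0)=\int\big(L'(d_1)-L'(d)\big)\theta_r=\int_{\{d_1>0>d\}}\theta .
\]
This number is positive and does not depend on $r$.
\end{proof}

\begin{lemma}\label{lem:J}
Let $g\in\K$ be smooth, and put $J_{ij}=\partial_j\partial_ig_i(\0)$. If $J_{12}J_{21}<0$, then $J_{11}\geq0$ and $J_{22}\geq0$.
\end{lemma}
\begin{proof}
For continuous games on a fixed compact square, the existence of an equilibrium is preserved under uniform limits. Lemmas~\ref{lem:box} and~\ref{lem:tilt} thus show that the game with losses
\[
g_i(\cc)-g_i(0,c_{-i})-\partial_ig_i(\0)c_i
\]
has an equilibrium on $[-h,h]^2$ for $h\leq h_0$. Divide the contracts by $h$ and the losses by $h^2$, and let $h\to0$. The game with losses $\frac12J_{ii}c_i^2+J_{ij}c_1c_2$, where $j\neq i$, then has an equilibrium $\cc$ on $[-1,1]^2$.

Suppose $J_{11}<0$. Then $c_1=\pm1$. Since $J_{21}c_1\neq0$, also $c_2\neq0$. Comparing each $c_i$ with $-c_i$ gives $J_{12}c_1c_2\leq0$ and $J_{21}c_1c_2\leq0$. This contradicts $J_{12}J_{21}<0$. The case $J_{22}<0$ is symmetric.
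\end{proof}

\subsection{Main proof}
\noindent\textbf{1. The saving depends only on the netted volume.}

Let $\Omega$ be the union of the open cones $0<x<y$ and $0<y<x$. Let $-\w=(x,-y)$, where $(x,y)$ has a smooth density $\theta\geq0$ with compact support in $\Omega$. With derivatives of $f$ taken as distributions,
\begin{gather*}
J_{11}=-\langle f_{xx},\theta\rangle,\qquad J_{22}=\langle f_{yy},\theta\rangle,\\
J_{12}=-J_{21}=\langle f_{xy},\theta\rangle .
\end{gather*}

\textbf{a)} Suppose $f_{xy}=0$ on $\Omega$. By continuity, the mixed difference of $f$ vanishes on every rectangle in the closure of either cone. For $x\leq y$, the rectangle $[0,x]\times[x,y]$ gives $f(x,y)=f(x,x)$, because $f$ vanishes on the axes. Likewise $f(x,y)=f(y,y)$ for $y\leq x$.

\textbf{b)} Otherwise, some test function $\theta_0\geq0$ has $\langle f_{xy},\theta_0\rangle\neq0$. For any $\theta\geq0$, Lemma~\ref{lem:J} applies to $\theta+\epsilon\theta_0$ for all small $\epsilon>0$. Letting $\epsilon\to0$ gives $f_{xx}\leq0$ and $f_{yy}\geq0$ on $\Omega$. So on each closed cone, $f$ is concave in $x$ and convex in $y$. Put $\gamma(m)=f(m,m)/m$.

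Let $0<x\leq y$. Concavity and $f(0,y)=0$ give $f(x,y)\geq x\gamma(y)$. The function $f(x,\cdot)$ is bounded and convex on $[x,\infty)$, hence nonincreasing, so $f(x,y)\leq x\gamma(x)$.

Let $0<y\leq x$. Convexity and $f(x,0)=0$ give $f(x,y)\leq y\gamma(x)$. The function $f(\cdot,y)$ is bounded and concave on $[y,\infty)$, hence nondecreasing, so $f(x,y)\geq y\gamma(y)$.

Thus $\gamma(y)\leq f(x,y)/\min\{x,y\}\leq\gamma(x)$ for all $x,y>0$. So $\gamma$ is constant and $f=\gamma\min\{x,y\}$.

In both cases $f=G(\min\{x,y\})$, with $G$ continuous and $G(0)=0$.

\medskip
\noindent\textbf{2. The slopes of $G$ lie in $[0,1]$.}

Let $\alpha$ be a smooth probability density with compact support in $(0,\infty)$, and put $A(t)=\int G(m+t)\alpha(m)\rd m$. This function is smooth near $0$. Let $\beta_h$ be a standard mollifier of width $h$, so that $\beta_h(0)\to\infty$ as $h\to0$. Take $-\w=(x,-y)$, where $(x+y)/2$ and $x-y$ are independent with densities $\alpha$ and $\beta_h$. For small $h$ and small $\cc$, the expected saving of supplier 1 is
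\[
\int\beta_h(\sigma-c_1-c_2)\,A\Big(\frac{c_1-c_2-|\sigma|}{2}\Big)\rd\sigma .
\]
Integration by parts shows that each of its second derivatives at $\cc=\0$ equals $-A'(0)\beta_h(0)+O(1)$. Each second derivative of $g_1+g_2=\E[L(d)]$ equals $\beta_h(0)$ there. Hence, for $j=1,2$,
\begin{align*}
J_{1j}&=A'(0)\beta_h(0)+O(1),\\
J_{2j}&=(1-A'(0))\beta_h(0)+O(1).
\end{align*}
If $A'(0)\notin[0,1]$, this contradicts Lemma~\ref{lem:J} for small $h$. Since $A'(0)=\langle G',\alpha\rangle$ and $\alpha$ was arbitrary, \eqref{eq:G} follows.

\medskip
\noindent\textbf{3. Posted tariffs are stable for $n=2$.}

Under \eqref{eq:G},
\begin{align*}
\psi_1(\dd)=L(d_1)&-\int_0^\infty G'(m)\,\I_{(d_1>m)}\I_{(d_2<-m)}\rd m\\
&-\int_0^\infty(1-G'(m))\,\I_{(d_1<-m)}\I_{(d_2>m)}\rd m .
\end{align*}
Each product of indicators has one increasing and one decreasing factor, and its coefficient is nonpositive. So $\psi_1$ has increasing differences in $(d_1,d_2)$, and by anonymity so has $\psi_2$. Both payoffs then have increasing differences in $(c_1,-c_2)$, and Lemma~\ref{lem:exist} gives an equilibrium. \hfill$\square$

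\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}
By Theorem~\ref{thm:tariff}, pairs are settled according to \eqref{eq:G}. If $G(m_0)=m_0$ for some $m_0>0$, then $G(m)>0$ for all $m>0$. Reflection replaces $G(m)$ by $m-G(m)$. We may therefore assume that the nondecreasing function $m-G(m)$ is positive for all $m>0$. Choose
\[
0<\eta<\min\Big\{a,\ b,\ \frac a2\Big(\frac\epsilon2-G\Big(\frac\epsilon2\Big)\Big)\Big\},
\]
and put $\kappa=(a+\eta)/2$. Give suppliers 1 and 2 capacity $1$, and the others capacity $0$. Let $\w=\ee_1$ and $\w=\ee_2$ each have probability $\kappa$, and let $\w=\0$ otherwise.

Fix $c_2$, and raise the contract of supplier 1 from $0$ to $c_1$. In state $\0$, her loss share rises by $ac_1$. In state $\ee_2$, it rises by at least $ac_1-G(c_1)$. In state $\ee_1$, it falls by at most $bc_1$, because her saving cannot grow when her surplus shrinks. The expected increase is at least
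\[
(a-\kappa)c_1-\kappa G(c_1)=\kappa\big(c_1-G(c_1)\big)-\eta c_1 .
\]
This is positive for $\epsilon/2\leq c_1\leq1$, so such contracts are strictly dominated by $0$. The same holds for supplier 2. Every equilibrium therefore has $c\leq\epsilon$.

The loss of a supplier who trades alone has slope $a-\kappa>0$, so $\Lambda^{\sep}=2\kappa b$. For $c\leq1$,
\[
\Lambda(\cc)=(1-2\kappa)ac+2\kappa b(1-c)=\Lambda^{\sep}-\eta c,
\]
and $\Lambda$ increases for $c>1$. The gain from aggregation is thus $\eta$, and every equilibrium realizes at most $\epsilon\eta$. \hfill$\square$

\end{document}
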